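\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,theorem}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cY}{{\mathcal Y}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\bI}{{\boldsymbol I}}
\newcommand{\bJ}{{\boldsymbol J}}
\newcommand{\br}{{\boldsymbol r}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\vare}{\varepsilon}
\newcommand{\hxi}{\widehat{\xi}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\wick}[1]{{:}\,#1\,{:}}
\newcommand{\distr}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\proofend}{\hfill\mbox{$\Box$}\medskip}
\numberwithin{equation}{section}
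\theoremstyle{change}\theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Pro}[Lem]{Proposition.}
\newtheorem{Cor}[Lem]{Corollary.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

\begin{center}
{\bfseries\Large Likelihood asymptotics for critical and supercritical Heston models\\[2mm]
based on discrete time observations of the log-price}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\renewcommand{\thefootnote}{}
\footnote{\textit{2020 Mathematics Subject Classifications\/}: 62M05, 62F12, 62B15, 60G30, 91G70.}
\footnote{\textit{Key words and phrases\/}: Heston model, hidden volatility, limit experiment, Edgeworth expansion.}

\begin{abstract}
We consider transient Heston models in which the volatility is hidden, the log-price is recorded at integer times, and all parameters are unknown. We determine which functions of the parameters can be estimated consistently, find the limit experiments of the exact likelihood with explicit information matrices, and construct estimators with optimal rates. In the critical case the drift of the volatility can be estimated with the same limit law as from a continuous record, the optimal rate for the correlation is $\sqrt{\log n}$, and the constant drift of the log-price cannot be estimated at all. In the supercritical case exactly three functions of the parameters are estimable. The main tool is an Edgeworth expansion of the predictive densities with square summable Hellinger errors.
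\end{abstract}

\section{Introduction}

The Heston model \cite{Hes} explains the movements of a price by a volatility which is not quoted on the market. What can be learned about its parameters therefore depends on how the price is recorded. We consider the model
\begin{equation}\label{SDE}
\begin{cases}
\dd Y_t=(a-bY_t)\,\dd t+\sigma\sqrt{Y_t}\,\dd W_t,\\
\dd X_t=(\alpha-\beta Y_t)\,\dd t+\sqrt{Y_t}\,\bigl(\varrho\,\dd W_t+\sqrt{1-\varrho^2}\,\dd B_t\bigr),
\end{cases}\qquad t\geq0,
\end{equation}
where $W,B$ are independent Wiener processes, $a,\sigma>0$, $|\varrho|<1$, $\beta\ne0$ and $Y_0=y_0>0$. The usual log-price has $\beta=1/2$. The data are the returns
\[
R_k:=X_k-X_{k-1},\qquad k=1,\dots,n,
\]
and all of $\theta=(a,b,\alpha,\beta,\sigma,\varrho,y_0)$ is unknown. Another fixed sampling step $\Delta$, and a factor $\sigma_2$ in the diffusion term of $X$, are removed by passing to $(\Delta\sigma_2^2Y_{\Delta t},X_{\Delta t})$. We study the critical case $b=0$, $a>\sigma^2/2$, and the supercritical case $b<0$. In both cases $Y_t\to\infty$.

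Barczy and Pap \cite{BP} described the maximum likelihood estimator (MLE) of $(a,b,\alpha,\beta)$ based on a continuous record of $X$, in the subcritical case $b>0$ and in the two cases above. They built on the results of Overbeck \cite{Ove} and of Ben Alaya and Kebaier \cite{BK} for the process $Y$. Benke and Pap \cite{BenP} found the corresponding limit experiments. With a continuous record, quadratic variations reveal $Y$, $\sigma$ and $\varrho$, and the likelihood is explicit. With a fixed sampling step, the likelihood is an integral over the path of a transient Markov chain.

The results for discrete data that we know of concern other situations. Barczy, Pap and Szab\'o \cite{BPS} observe both coordinates in the subcritical case. Barczy et al.\ \cite{BDLP} study least squares estimators for a different critical affine model. Wei and Winnicki \cite{WW} and, recently, Anne et al.\ \cite{ALYZ} treat branching and affine processes at or near criticality when the state is observed. For hidden states, the work of Genon-Catalot, Jeantheau and Lar\'edo \cite{GJL}, of Bickel, Ritov and Ryd\'en \cite{BRR}, and of Huang, Li and Yao \cite{HLY} relies on ergodicity.

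The closest non-ergodic results concern supercritical Galton--Watson processes. Lockhart \cite{Loc} showed that, apart from lattice parameters, only the offspring mean and variance are estimable from the generation sizes. For partially observed processes, Meester and Trapman \cite{MT} estimated three functions of the parameters consistently, and Kvitkovi\v{c}ov\'a and Panaretos \cite{KP} derived limit laws for moment estimators. We are not aware of an earlier expansion of the exact likelihood for a hidden critical or supercritical affine process.

The table compares the rates of the continuous time MLE of \cite{BP} on $[0,n]$ with the optimal rates obtained here. Put $\kappa:=\beta^2\sigma^2-b\beta\varrho\sigma$. A dash means that the MLE is inconsistent (continuous record), or that every estimator is inconsistent (returns).
\[
\begin{array}{l|cccccc}
 & a & b & \alpha & \beta & \sigma & \varrho\\ \hline
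\text{critical, continuous record} & \sqrt{\log n} & n & \sqrt{\log n} & n & \text{exact} & \text{exact}\\
\text{critical, returns} & \sqrt{\log n} & n & - & \sqrt n & \sqrt n & \sqrt{\log n}\\ \hline
\text{supercritical, continuous record} & - & \ee^{|b|n/2} & - & \ee^{|b|n/2} & \text{exact} & \text{exact}\\
\text{supercritical, returns} & - & \ee^{|b|n/2} & - & \sqrt n & \multicolumn{2}{c}{\text{only }\kappa,\text{ at }\sqrt n}
\end{array}
\]
The reason for this pattern is as follows. Suitably normalized differences of the returns approach a Gaussian moving average, whose two autocovariances determine $|\beta|$ and $\kappa$. For $b=0$, the parameters $a$ and $\varrho$ appear in a correction of order $Y_k^{-1/2}$, through its mean and its third cumulants, and $\alpha$ appears only at order $Y_k^{-1}$. The series $\sum Y_k^{-1}$ diverges logarithmically, while $\sum Y_k^{-2}$ converges. For $b<0$ both series converge.

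Section \ref{Prel} contains preliminaries. In Section \ref{Appr} we approximate the predictive densities (Theorem \ref{Thm_appr}). The idea is to reveal the volatility $\log^2k$ steps before time $k$, to expand the law of the short block which follows, and to remove the extra information by convexity. No stability theorem for the nonlinear filter is needed. In Section \ref{Cons} we give explicit estimators with the rates in the table, and we decide for each pair of parameters whether the laws of the returns are equivalent or singular (Theorem \ref{Thm_dich}). Sections \ref{Crit} and \ref{Super} contain the limit experiments (Theorems \ref{Thm_crit} and \ref{Thm_super}) and the limit laws of a one-step likelihood estimator. Three general lemmas are collected in the Appendix.

We do not treat $\beta=0$, the recurrent critical case $a\leq\sigma^2/2$, or the global maximizer of the likelihood.

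\section{Preliminaries}\label{Prel}

Let $\Theta$ be the set of parameters allowed in \eqref{SDE}, and put $\Theta_0:=\{b=0,\ a>\sigma^2/2\}$ and $\Theta_-:=\{b<0\}$. The laws of $(R_k)_{k\geq1}$ and $(R_k)_{k\leq n}$ are $\PP_\theta$ and $\PP_\theta^n$. We write $(\cF_t)$ for the filtration of $(Y,X)$ and $\cG_k:=\sigma(R_1,\dots,R_k)$.

The constants $C,c>0$ and $q\in(0,1)$ may change from line to line and are locally uniform in $\theta$. The densities of $N(0,1)$ and $N(0,\Omega)$ are $\varphi$ and $\varphi_\Omega$, and $H(f,g):=\|\sqrt f-\sqrt g\|_2$. We write $A_k\prec u_k$, or $A_k=O_\prec(u_k)$, if almost surely $|A_k|=O(k^\eta u_k)$ for every $\eta>0$. When $A_k$ also depends on $n\geq k$, the bound is to be uniform in $n$. By the Borel--Cantelli lemma, $A_k\prec1$ whenever each moment of $A_k$ is bounded in $k$.

Put
\[
\lambda:=\ee^{-b},\qquad m:=\int_0^1\ee^{-bt}\,\dd t,\qquad h:=-\beta m,\qquad \iota:=\operatorname{sgn}h,
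\]
\[
e_k=(e_k',e_k''):=(Y_k-\lambda Y_{k-1},\ R_k-\alpha-hY_{k-1}).
\]
We use two standard consequences of the affine structure \cite{DFS}. Given $Y_0=y$, the process $(Y,X-X_0)$ is, for every $M$, distributed as a sum of $M$ independent Heston processes in which $(a,\alpha,y)$ is replaced by $(a,\alpha,y)/M$. Further, its joint cumulants are affine functions of $y$, with coefficients smooth in $\theta$. In particular, given $\cF_{k-1}$, the vector $e_k$ has a constant mean and covariance $Y_{k-1}\Sigma+O(1)$, and
\begin{equation}\label{mom}
\EE(|e_k|^\nu\mid\cF_{k-1})\leq C_\nu(1+Y_{k-1})^{\nu/2},\qquad \nu\geq1 .
\end{equation}
Here $\Sigma_{11}=\sigma^2\lambda m$, and $\Sigma$ is positive definite because $|\varrho|<1$.

\begin{Pro}\label{Pro_dens}
Given $Y_0=y>0$, the vector $(Y_1,R_1)$ has a density which is positive on $(0,\infty)\times\RR$. It is bounded below on $[1,2]^2$, uniformly for $y\in[1,2]$, bounded $a>0$, and the other parameters in compact sets. For each $K$, the map $\theta\mapsto\PP_\theta^K$ is continuous in total variation.
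\end{Pro}

\noindent{\bf Proof.}
Given $Y_1=y'$ and $I:=\int_0^1Y_t\,\dd t$, the return $R_1$ is normal with mean $\alpha-\beta I+\varrho(y'-y-a+bI)/\sigma$ and variance $(1-\varrho^2)I$. The density of $Y_1$ and the Laplace transform of $I$ given $Y_1=y'$ are explicit in terms of the modified Bessel function of index $2a/\sigma^2-1$, see \cite{PY,BrK}. They are positive and jointly continuous in $y,y'>0$ and the parameters. This remains true up to $a=0$, since the Bessel functions of indices $-1$ and $1$ coincide. Hence the joint density is positive and lower semicontinuous in all variables, which gives the first two claims. By Fatou's lemma the density of $\PP^K_\theta$ is lower semicontinuous in $\theta$, and Scheff\'e's argument gives the third.
\proofend

The following coordinates will be used throughout. For $k\geq2$ put
\[
N_k:=(1\vee|R_{k-1}|)^{1/2},\qquad \vare_k:=1/N_k,\qquad D_k:=R_k-\lambda R_{k-1},\qquad U_k:=\vare_kD_k .
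\]
Put also $\zeta_k:=\vare_{k+1}(\alpha+hY_k-\lambda R_k)$ for $k\geq1$, and $\omega_k=(\omega_k',\omega_k''):=(U_k-\zeta_{k-1},\zeta_k)$ for $k\geq2$. The pair $(R_k,\zeta_k)$ is a one-to-one function of $(R_k,Y_k)$, so it is a Markov chain. Direct substitution gives
\begin{equation}\label{coord}
\begin{gathered}
\omega_k'=\vare_ke_k'',\qquad \omega_k''=\vare_{k+1}\bigl((1-\lambda)\alpha+he_k'-\lambda e_k''\bigr),\\
D_k=(1-\lambda)\alpha+e_k''+he_{k-1}'-\lambda e_{k-1}'' .
\end{gathered}
\end{equation}

Let $\Omega$ be the covariance matrix of $|h|^{-1/2}(\sqrt\lambda Z'',\,hZ'-\lambda Z'')$, where $(Z',Z'')\sim N(0,\Sigma)$. It is positive definite. In the \emph{Gaussian model}, whose expectation is denoted by $\EE^\circ$, the vectors $\omega_j$, $j\in\ZZ$, are independent $N(0,\Omega)$, and $U_j=\omega_j'+\omega_{j-1}''$. The autocovariances $\gamma_0=\operatorname{tr}\Omega$ and $\gamma_1=\Omega_{12}$ satisfy $\gamma_0>2|\gamma_1|$. So there are unique $s>0$ and $|\tau|<1$ with
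\[
\gamma_0=s^2(1+\tau^2),\qquad\gamma_1=-s^2\tau,
\]
and the innovations $\xi_j:=s^{-1}\sum_{i\geq0}\tau^iU_{j-i}$ are independent $N(0,1)$.

\begin{Pro}\label{Pro_MA}
\textup{(i)} All conditional moments of $\zeta_k$ and $U_{k+1}$ given $\cF_{k-1}$ are bounded by constants.

\textup{(ii)} As $Y_0=y\to\infty$, the joint moments of $U_2,U_3,\dots$ converge to those of the Gaussian model, and $\EE(U_2U_{2+j})=\gamma_j+O(y^{-1/2})$ for $j=0,1$.

\textup{(iii)} There are smooth positive functions $A_0,A_1$ of $b$, with $A_0(0)=2/3$ and $A_1(0)=1/6$, such that
\begin{equation}\label{gamma}
\gamma_0=\frac{\lambda(1+\lambda)+\kappa A_0}{|\beta|},\qquad
\gamma_1=\frac{-\lambda^{3/2}+\kappa A_1}{|\beta|}.
\end{equation}
For each $b$, the map $(|\beta|,\kappa)\mapsto(s,\tau)$ is a diffeomorphism onto its image. If $b=0$, then
\begin{equation}\label{stau}
s^2(1-\tau)^2=|\beta|\sigma^2,\qquad \frac{1-\tau}{1+\tau}=\Bigl(\frac{3\kappa}{\kappa+12}\Bigr)^{1/2}.
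\end{equation}
\end{Pro}

\noindent{\bf Proof.}
Fix $k$. By \eqref{mom}, $|R_{k-1}|$ is within a factor $2$ of $\lambda^{k-2}|h|y$ outside an event of probability $O(y^{-\nu})$, for every $\nu$. Since $\vare_k\leq1$, we get $\vare_k(\lambda^{k-2}|h|y)^{1/2}=1+O(y^{-1/2})$ in every $L^\nu$. As cumulants are affine in $y$, the vectors $e_k/\sqrt{\lambda^{k-1}y}$ converge with all moments to independent $N(0,\Sigma)$ vectors. Now (i) and (ii) follow from \eqref{coord}.

For a compactly supported step function $\phi$, put $\Phi(t):=\int_t^\infty\ee^{-b(u-t)}\phi(u)\,\dd u$, so that $\phi=b\Phi-\Phi'$. Then
\[
\int\phi\,\dd X-\EE\int\phi\,\dd X=\int\sqrt{Y}\,\bigl((\varrho\phi-\beta\sigma\Phi)\,\dd W+\sqrt{1-\varrho^2}\,\phi\,\dd B\bigr).
\]
If $\Phi_1(0)\Phi_2(0)=0$, integration by parts gives $\int\ee^{-bt}(\phi_1\Phi_2+\phi_2\Phi_1)=b\int\ee^{-bt}\Phi_1\Phi_2$. Hence
\begin{equation}\label{cov}
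\Cov\Bigl(\int\phi_1\,\dd X,\int\phi_2\,\dd X\Bigr)=y\int_0^\infty\ee^{-bt}(\phi_1\phi_2+\kappa\Phi_1\Phi_2)\,\dd t+O(1).
\end{equation}
For $D_2$ we have $\phi=1_{(1,2]}-\lambda1_{(0,1]}$. Then $\Phi(0)=0$ and $\Phi>0$ on $(0,2)$; extend $\Phi$ by zero. We obtain \eqref{gamma} with $A_j:=m^{-1}\lambda^{-j/2}\int\ee^{-bt}\Phi(t)\Phi(t-j)\,\dd t$. The system \eqref{gamma} is linear in $(1/|\beta|,\kappa/|\beta|)$ and has a positive determinant. Finally, \eqref{stau} follows from $\gamma_0\pm2\gamma_1=s^2(1\mp\tau)^2$.
\proofend

For $b=0$ the correlation $\varrho$ is absent from \eqref{gamma}. It appears in the third cumulants.

\begin{Pro}\label{Pro_cum}
Let $b=0$, and let $(c_j)$ be finitely supported in $\{j\geq2\}$. Let $\Phi$ be piecewise linear with $\Phi(j-1)=c_j$, and put
\[
G(t):=\frac12\int_t^\infty(\Phi'^2+\kappa\Phi^2),\qquad \cC(c):=\frac12\sum_j(c_j+c_{j+1})(c_{j+1}-c_j)^2 .
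\]
Given $Y_0=y$, the third cumulant of $\sum c_jD_j$ is $-y\bigl(6\beta\sigma^2\int\Phi G+3\varrho\sigma\,\cC(c)\bigr)+O(1)$.
\end{Pro}

\noindent{\bf Proof.}
We have $\sum c_jD_j=\int\phi\,\dd X$ with $\phi=-\Phi'$. For small $u$, the coefficient of $y$ in $\log\EE\exp(u\int\phi\,\dd X)$ is $\psi(0)$, where $\psi$ vanishes for large $t$ and
\[
-\psi'=-\beta u\phi+\tfrac12\bigl(u^2\phi^2+2\varrho\sigma u\phi\psi+\sigma^2\psi^2\bigr).
\]
Writing $\psi=\sum u^i\psi_i$, we find $\psi_1=-\beta\Phi$, $\psi_2=G-\frac12\varrho\sigma\beta\Phi^2$ and, integrating by parts,
\[
\psi_3(0)=-\int(\varrho\sigma\Phi'+\beta\sigma^2\Phi)\psi_2=-\beta\sigma^2\int\Phi G-\frac{\varrho\sigma}2\int\Phi\Phi'^2 .
\]
The last integral equals $\cC(c)$.
\proofend

We call a sequence $\theta_n\to\theta$ \emph{admissible} if $\theta\in\Theta_-$, or if $\theta\in\Theta_0$ and $nb_n$ is bounded. Put $\chi_k:=k^2$ in the first case and $\chi_k:=k^{9/10}$ in the second. Let $\cY$ solve $\dd\cY_t=a\,\dd t+\sigma\sqrt{\cY_t}\,\dd W_t$ with $\cY_0=0$.

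\begin{Lem}\label{Lem_growth}
\textup{(i)} If $(\theta_n)$ is admissible and $K_n\to\infty$, then $\PP_{\theta_n}(\iota R_k\geq\chi_k\text{ for }K_n\leq k\leq n)\to1$. For fixed $\theta\in\Theta_0\cup\Theta_-$, almost surely $\iota R_k\geq\chi_k$ for all large $k$.

\textup{(ii)} If $\theta\in\Theta_-$, then $\lambda^{-k}Y_k\to V>0$ and $R_k/Y_{k-1}\to h$ almost surely.

\textup{(iii)} If $\theta\in\Theta_0$, then $Y_k,R_k\prec k$, $\ 1/Y_k,1/R_k\prec1/k$, and $e_k\prec k^{1/2}$. Moreover, almost surely $|\beta|\sum_{k\leq n}\vare_k^2=\sum_{k\leq n}1/Y_k+O(1)$, and
\[
\frac{a-\sigma^2/2}{\log n}\sum_{k\leq n}\frac1{Y_k}-1
\]
tends to $0$ almost surely and is $O_\PP((\log n)^{-1/2})$.

\textup{(iv)} If $\theta_n\to\theta$ within $\Theta_0$, then $(R_n/n,\ n^{-2}\sum_{k\leq n}|R_k|)\distr(-\beta\cY_1,\ |\beta|\int_0^1\cY_t\,\dd t)$ under $\PP_{\theta_n}$.
\end{Lem}

\noindent{\bf Proof.}
Write $Y_t=\ee^{-bt}Z(\frac{\sigma^2}4\int_0^t\ee^{bu}\,\dd u)$, where $Z$ is a squared Bessel process of dimension $4a/\sigma^2$, see \cite[Chapter XI]{RY}. By the comparison theorem, for $\theta_n$ near $\theta$ we may assume $Z\geq Z^*$, where $Z^*$ has a fixed positive initial value and a fixed positive dimension.

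In the critical case this dimension can be taken to be $2+2\nu$ with $\nu>0$. Then $(Z^*_t)^{-\nu}$ is a supermartingale with mean at most $Ct^{-\nu}$. The maximal inequality and the Borel--Cantelli lemma along dyadic times show that eventually $Z_t^*\geq t^{1-\eta}$, for each $\eta>0$. For $t\leq n$, the time change is comparable to $t$ and $\ee^{-b_nt}$ is comparable to $1$.

In the supercritical case the time changes converge uniformly on $[0,\infty]$. The values of their limit at $1,2,\dots,\infty$ form a countable compact set. Almost surely $Z^*$ is positive on this set, hence bounded below near it.

By \eqref{mom}, the probabilities of $\{|e_k|>k^\eta(1+Y_{k-1})^{1/2}\}$ are summable, uniformly in $n$. This proves (i) and (ii). Together with $\EE Y_k^\nu\leq C_\nu k^\nu$, it proves the first sentence of (iii).

For $b=0$ we also have $\sup_{|t-k|\leq1}|Y_t-Y_k|\prec k^{1/2}$ and $R_{k-1}+\beta Y_k\prec k^{1/2}$. So both sums in (iii) differ from $\int_0^n\dd t/Y_t$ by a series with terms $O_\prec(k^{-3/2})$. By It\^o's formula,
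\[
\Bigl(a-\frac{\sigma^2}2\Bigr)\int_0^n\frac{\dd t}{Y_t}=\log\frac{Y_n}{y_0}-\sigma\int_0^n\frac{\dd W_t}{\sqrt{Y_t}} .
\]
Here $\log Y_n/\log n\to1$ and $\log(Y_n/n)=O_\PP(1)$. The left side must diverge, since otherwise the stochastic integral would converge. The strong law for martingales and Lenglart's inequality complete (iii).

In (iv), $Y_{nt}/n$ is a square-root diffusion with parameters $a_n,\sigma_n$ and initial value tending to $0$. It converges in law to $\cY$, and \eqref{mom} gives the claim.
\proofend

\section{Approximation of the likelihood}\label{Appr}

Let $p_{\vare,z}$ be the conditional density of $\omega_k$ given $R_{k-1}=\iota\vare^{-2}$ and $\zeta_{k-1}=z$, where $0<\vare\leq1$. At states which would correspond to $Y_{k-1}\leq0$ we choose an arbitrary transition density.

\begin{Lem}\label{Lem_step}
There is an odd polynomial $P(z,\omega)$ of degree at most $3$, with coefficients smooth in $\theta$, such that $\int P(z,\cdot)\varphi_\Omega=0$ and
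\begin{equation}\label{step}
\bigl\|\sqrt{p_{\vare,z}}-\sqrt{\varphi_\Omega}\bigl(1+\tfrac\vare2P(z,\cdot)\bigr)\bigr\|_2\leq C\vare^{3/2}(1+|z|)^C .
\end{equation}
If $b=0$, then $\Omega$ and $P$ do not depend on $\alpha$ or $y_0$.
\end{Lem}

\noindent{\bf Proof.}
The bound is trivial unless $\vare(1+|z|)\leq c$ for a small constant $c$. In that case $y=Y_{k-1}$ is large, because
\[
\vare^2y=\lambda/|h|+\vare z/h-\vare^2\alpha/h .
\]
Split the process into $\lfloor y\rfloor$ independent copies. By Proposition \ref{Pro_dens}, Lemma \ref{Lem_Edge} applies to them. The vector $e_k/\sqrt y$ has mean $O(y^{-1/2})$ and covariance $\Sigma+O(1/y)$. So the square root of its density is
\[
\sqrt{\varphi_\Sigma}\,\bigl(1+\tfrac12y^{-1/2}P_0\bigr)+O(y^{-3/4})\quad\text{in }L^2,
\]
where $P_0$ is an odd cubic polynomial depending smoothly on $\theta$.

Let $F$ be the square root of the density of $\vare(e_k'',(1-\lambda)\alpha+he_k'-\lambda e_k'')$, which is an affine image of $e_k/\sqrt y$. By \eqref{coord},
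\[
\sqrt{p_{\vare,z}}(\omega)=\sqrt v\,F(\omega',v\omega''),\qquad v:=\vare/\vare_{k+1}=\bigl(\vare^2\vee|\lambda+\iota\vare(z+\omega')|\bigr)^{1/2}.
\]
Both changes of variables are isometries of $L^2$, so the error remains $O(\vare^{3/2})$. In the main term, the region $|\omega'|>c/\vare$ has exponentially small norm. On its complement we apply Taylor's formula in $\vare$, with remainder $O(\vare^2(1+|z|)^C)$ in $L^2$. The term of order zero is $\sqrt{\varphi_\Omega}$. The terms of order one come from $P_0$, from the shift $\vare(1-\lambda)\alpha$, and from dilations by relative amounts proportional to $\vare z$ and $\vare(z+\omega')$. Each is $\sqrt{\varphi_\Omega}$ times an odd polynomial of degree at most $3$. This proves \eqref{step}, and comparing norms as $\vare\to0$ gives $\int P\varphi_\Omega=0$.

The law of $e_k$ given $Y_{k-1}$ does not involve $\alpha$. If $\lambda=1$, then $\alpha$ enters the calculation only through the term $\vare^2\alpha/h$.
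\proofend

In the Gaussian model, let $\Pi_j$ be the conditional expectation given $(\xi_i)_{i\leq j}$, put $P_j:=P(\omega_{j-1}'',\omega_j)$, and define
\begin{equation}\label{T}
T:=\sum_{j\in\ZZ}(\Pi_0-\Pi_{-1})P_j .
\end{equation}
The terms with $j>0$ vanish. We call a series of Hermite monomials of bounded degree in $\xi_0,\xi_{-1},\dots$ \emph{regular} if the coefficient of a monomial with largest lag $d$ is $O(q^d)$. Products of regular series are regular. We have
\begin{equation}\label{decay}
\Cov(\omega_j,\xi_i)=0\quad(i<j),\qquad\Cov(\omega_j,\xi_i)=O(q^{i-j})\quad(i\geq j),
\end{equation}
and a Gaussian conditional expectation of a Wick product is the Wick product of the conditional expectations. It follows that $T$ is regular, as are its derivatives in $\theta$. Each of its monomials has degree $1$ or $3$ and contains $\xi_0$.

Returning to the data, define the residuals by $\hxi_k:=0$ for $k\leq1$ and
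\[
\hxi_k:=\tau\hxi_{k-1}+U_k/s,\qquad k\geq2 .
\]
Their moments are bounded, by Proposition \ref{Pro_MA}. For a regular series $\Psi$ put $\Psi_k(x):=\Psi(x,\hxi_{k-1},\hxi_{k-2},\dots)$. Let $f_k$ be the exact conditional density of $\hxi_k$ given $\cG_{k-1}$. Since $\int T_k\varphi=0$, the function
\[
g_k(x):=\varphi(x)\,\frac{\bigl(1+\frac12\vare_kT_k(x)\bigr)^2}{1+\frac14\vare_k^2\int T_k^2\varphi}
\]
is a probability density. From $\bigl||1+u|-(1+u)\bigr|\leq2u^2$ we get
\begin{equation}\label{rootg}
\bigl\|\sqrt{g_k}-\sqrt\varphi\,(1+\tfrac12\vare_kT_k)\bigr\|_2\leq C\vare_k^2\int T_k^2\varphi .
\end{equation}
Given $\cG_{k-1}$, the variables $R_k$, $U_k$ and $\hxi_k$ are affine functions of each other. So $f_k$ and $g_k$ also define conditional laws of $R_k$ and $U_k$.

\begin{Thm}\label{Thm_appr}
Let $(\theta_n)$ be admissible, let $K_n\to\infty$, and compute $f_k,g_k$ at $\theta_n$. Then
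\[
\sum_{K_n<k\leq n}H^2(f_k,g_k)\to0\qquad\text{in }\PP_{\theta_n}\text{-probability.}
\]
In the supercritical case the same holds with $\varphi$ in place of $g_k$.
\end{Thm}

\noindent{\bf Proof.}
In Steps 1--3 we condition on the whole past up to some time, which we relabel as $0$, and consider the next $\ell\geq4$ steps. We assume $b\ell\leq1$, $R_0=\iota\vare^{-2}$ with $\vare\leq1$, and $\zeta_0=z$. Put
\[
L:=\ell+|z|+\max_{j\leq0}|\hxi_j|,\qquad\delta:=(\vare^{3/2}+\vare|b|+q^\ell)L^C .
\]
We use freely that all $L^\nu$ norms are equivalent on Gaussian polynomials of bounded degree.

\emph{Step 1: the law of the block.} Let $F_j$ be the square root of the density of $(\omega_1,\dots,\omega_j)$. Put $S_j:=P(z,\omega_1)+P_2+\dots+P_j$ and $G_j:=(\varphi_\Omega^{\otimes j})^{1/2}(1+\frac\vare2S_j)$. We claim that
\begin{equation}\label{block}
\|F_\ell-G_\ell\|_2\leq C(\vare^{3/2}+\vare|b|)L^C .
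\end{equation}
Fix $\omega_1,\dots,\omega_{j-1}$ and put $M:=L+\sum_{i<j}|\omega_i|$. Suppose that $\vare M\leq c$ with $c$ small. The numbers $x_i:=\iota R_i$ satisfy $x_i=\lambda x_{i-1}+\iota\sqrt{x_{i-1}}\,U_i$ as long as $x_{i-1}\geq1$. Since $\lambda^{-i}\leq\ee$, induction gives $x_i\geq1$ and $|\lambda^{-i/2}\sqrt{x_i}-1/\vare|\leq CM$ for $i<j$. Hence $\vare_j\leq C\vare$ and
\begin{equation}\label{freeze}
|\vare_j-\vare|\leq C(\vare^2+\vare|b|)M^2 .
\end{equation}
By Lemma \ref{Lem_step}, the conditional density $p_j$ of $\omega_j$ satisfies
\[
\bigl\|\sqrt{p_j}-\sqrt{\varphi_\Omega}\bigl(1+\tfrac\vare2(S_j-S_{j-1})\bigr)\bigr\|_2\leq C(\vare^{3/2}+\vare|b|)M^C .
\]
This bound and \eqref{freeze} are trivial if $\vare M>c$, so they hold for every history. Now
\begin{align*}
F_j-G_j={}&(F_{j-1}-G_{j-1})\sqrt{p_j}
+G_{j-1}\Bigl(\sqrt{p_j}-\sqrt{\varphi_\Omega}\bigl(1+\tfrac\vare2(S_j-S_{j-1})\bigr)\Bigr)\\
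&+\tfrac{\vare^2}4(\varphi_\Omega^{\otimes j})^{1/2}S_{j-1}(S_j-S_{j-1}).
\end{align*}
The first term has norm $\|F_{j-1}-G_{j-1}\|_2$. The other two are bounded by Gaussian moments, and have norm at most $C(\vare^{3/2}+\vare|b|)L^C$. Summing over $j$ gives \eqref{block}.

\emph{Step 2: the observed part of the block.} Let $d\in\{\ell-1,\ell\}$. Let $\pi_d$ and $\pi_d^\circ$ be the densities of $(U_1,\dots,U_d)$ under the true law and under the Gaussian law of the block, where $U_1=z+\omega_1'$ in both cases. Let $\Pi_d'$ be the Gaussian conditional expectation given this vector. With $Z:=F_\ell/(\varphi_\Omega^{\otimes\ell})^{1/2}$ we have $\pi_d/\pi_d^\circ=\Pi_d'(Z^2)$. By \eqref{block} and the conditional Minkowski inequality, $(\Pi_d'(Z^2))^{1/2}$ is within $C\delta$, in Gaussian $L^2$ norm, of
\[
\Bigl(\bigl(1+\tfrac\vare2\Pi_d'S_\ell\bigr)^2+\tfrac{\vare^2}4\Pi_d'\bigl((S_\ell-\Pi_d'S_\ell)^2\bigr)\Bigr)^{1/2}.
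\]
Since $|\sqrt{(1+u)^2+v^2}-(1+u)|\leq C(u^2+v^2)$, we conclude that
\begin{equation}\label{marg}
\bigl\|\sqrt{\pi_d}-\sqrt{\pi_d^\circ}\,(1+\tfrac\vare2\Pi_d'S_\ell)\bigr\|_2\leq C\delta .
\end{equation}

\emph{Step 3: the initial state is forgotten.} Embed the Gaussian block in the two-sided Gaussian model, keeping $z$ and $(\hxi_j)_{j\leq0}$ as constants. The $\omega_j$ with $j\leq0$ are independent of the block. So, on functions of the block, $\Pi_d'$ is also the conditional expectation given $\omega_1'$ and $(\xi_i)_{i\leq d}$. The linear span of these variables is the orthogonal sum of the span of $(\xi_i)_{i\leq d}$ and the line through $v_d:=\omega_1'-\Pi_d\omega_1'$.

For all coefficients $c_j$ we have $\Var(\omega_1'-\sum c_j(\omega_j'+\omega_{j-1}''))\geq c((1-c_1)^2+c_1^2)$, so $\|v_d\|_2\geq c$. By \eqref{decay}, $\|v_\ell-v_{\ell-1}\|_2=O(q^\ell)$ and $\Cov(\omega_j,v_d)=O(q^j)$. Therefore, for $1\leq j\leq\ell$,
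\[
\|(\Pi_d'-\Pi_d)\omega_j\|_2=O(q^j),\qquad
\|(\Pi_\ell'-\Pi_{\ell-1}')\omega_j\|_2+\|(\Pi_\ell-\Pi_{\ell-1})\omega_j\|_2=O(q^{\ell-j}).
\]
Apply the first bound to the Wick products in $P_j$ when $j>\ell/2$, and the second when $j\leq\ell/2$. The terms $(\Pi_\ell-\Pi_{\ell-1})P_j$ with $j\leq1$ sum to $O(q^\ell)$. We obtain, with a new $q$,
\[
\bigl\|(\Pi_\ell'-\Pi_{\ell-1}')S_\ell-T(\xi_\ell,\xi_{\ell-1},\dots)\bigr\|_2\leq Cq^\ell L^C .
\]
For $j\geq1$ we have $\hxi_j-\xi_j=\tau^{j-1}(\hxi_1-\xi_1)$. As $T$ is regular, the last bound therefore holds with $\hxi$ in place of $\xi$. Since $\Cov(\xi_\ell,v_{\ell-1})=O(q^\ell)$, it also follows that the Gaussian conditional law of $\hxi_\ell$ given $U_1,\dots,U_{\ell-1}$ is normal, with variance $1+O(q^\ell)$ and with a mean whose $L^2$ norm is $O(q^\ell L)$.

Combining these facts with \eqref{rootg} and \eqref{freeze}, and reading $g_\ell$ as a conditional density of $U_\ell$, we get
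\[
\bigl\|\sqrt{\pi_\ell^\circ}\,(1+\tfrac\vare2\Pi_\ell'S_\ell)-\sqrt{\pi_{\ell-1}^\circ}\,(1+\tfrac\vare2\Pi_{\ell-1}'S_\ell)\sqrt{g_\ell}\bigr\|_2\leq C\delta .
\]
With \eqref{marg}, this yields
\begin{equation}\label{cond}
\int H^2(\pi_\ell/\pi_{\ell-1},g_\ell)\,\pi_{\ell-1}=\bigl\|\sqrt{\pi_\ell}-\sqrt{\pi_{\ell-1}g_\ell}\bigr\|_2^2\leq C\delta^2 .
\end{equation}

\emph{Step 4: removing the extra information.} For $K_n<k\leq n$ take $\ell:=\lceil\log^2k\rceil$, with time origin $k-\ell$. Then $b_n\ell\leq1$ for large $n$. Let $f_k'$ be the conditional density of $\hxi_k$ given $\cF_{k-\ell}\vee\cG_{k-1}$. We have $f_k=\EE(f_k'\mid\cG_{k-1})$, the density $g_k$ is $\cG_{k-1}$-measurable, and $H^2$ is convex. Hence
\[
H^2(f_k,g_k)\leq\EE\bigl(H^2(f_k',g_k)\mid\cG_{k-1}\bigr).
\]
On the event $E_k:=\{\iota R_{k-\ell}\geq\chi_{k-\ell}\}\in\cG_{k-\ell}$ we have $\delta\leq Ck^{-2/3}L^C$ in both cases. By Proposition \ref{Pro_MA}(i), $\EE L^C=O(k^\eta)$ for every $\eta>0$. So \eqref{cond} gives
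\[
\EE\bigl(H^2(f_k,g_k)1_{E_k}\bigr)\leq Ck^{-5/4}.
\]
By Lemma \ref{Lem_growth}(i), all the events $E_k$, $K_n<k\leq n$, occur with probability tending to one. This proves the first claim. The second follows because $H^2(g_k,\varphi)\leq C\vare_k^2\int T_k^2\varphi$, the integrals have bounded means, and $\sum1/\chi_k<\infty$ in the supercritical case.
\proofend

\begin{Cor}\label{Cor_TV}
Let $\theta_n\to\theta$ be admissible, and let $K_n\to\infty$ sufficiently slowly. Define laws $\QQ_n$ and $\QQ_n'$ of $(R_1,\dots,R_n)$ as follows. Under both, the first $K_n$ returns have law $\PP_\theta^{K_n}$. The later returns have the conditional laws $g_k$, computed at $\theta$ for $\QQ_n$ and at $\theta_n$ for $\QQ_n'$. In the supercritical case one may use $\varphi$ instead of $g_k$. Then, in total variation,
\[
\|\PP_\theta^n-\QQ_n\|+\|\PP_{\theta_n}^n-\QQ_n'\|\to0 .
\]
If $\log(\dd\QQ_n'/\dd\QQ_n)$ is tight under $\PP_\theta$, it differs from $\log(\dd\PP_{\theta_n}^n/\dd\PP_\theta^n)$ by $o_{\PP_\theta}(1)$.
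\end{Cor}

\noindent{\bf Proof.}
By Proposition \ref{Pro_dens}, $\|\PP_{\theta_n}^{K_n}-\PP_\theta^{K_n}\|\to0$ if $K_n$ grows slowly. Now use Theorem \ref{Thm_appr} and Lemma \ref{Lem_Hell}(ii) with zero scores. For the last claim, note that $\dd\QQ_n/\dd\PP_\theta^n\to1$ and $\dd(\PP_{\theta_n}^n-\QQ_n')/\dd\PP_\theta^n\to0$ in $L^1(\PP_\theta)$.
\proofend

\section{Consistent estimation}\label{Cons}

Define the \emph{estimable part} of the parameter by
\[
\vartheta:=(a,\varrho,\beta,\sigma,b)\quad\text{in the critical case},\qquad
\vartheta:=(\beta,\kappa,b)\quad\text{in the supercritical case}.
\]
We estimate it as follows. As in Harris's estimator for branching processes, put
\[
\widetilde\lambda_n:=\frac{\sum_{k=2}^nR_k}{\sum_{k=2}^nR_{k-1}},\qquad\widetilde b_n:=-\log\widetilde\lambda_n .
\]
Put $\widetilde U_k:=\vare_k(R_k-\widetilde\lambda_nR_{k-1})$ and $\widetilde\gamma_j:=n^{-1}\sum_{k=2}^{n-1}\widetilde U_k\widetilde U_{k+j}$. Solve \eqref{gamma}, with these values inserted, for $|\widetilde\beta_n|$ and $\widetilde\kappa_n$, and give $\widetilde\beta_n$ the sign of $-R_n$. In the critical case put also
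\[
\widetilde\sigma_n:=\frac{\sqrt{\widetilde\kappa_n}}{|\widetilde\beta_n|},\qquad
\widetilde a_n:=\frac{\widetilde\sigma_n^2}2+\frac{\log n}{|\widetilde\beta_n|\sum_{k=2}^n\vare_k^2},
\]
\[
\widetilde\varrho_n:=-\frac{\widetilde a_n-\widetilde\sigma_n^2/2}{\widetilde\sigma_n}
\left(\widetilde\beta_n\Bigl(2+\frac23\widetilde\kappa_n\Bigr)+\frac{\widetilde\beta_n^2}{3\log n}\sum_{k=2}^n\frac{(R_k-R_{k-1})^3}{R_kR_{k-1}}\right).
\]
Arbitrary values are used when a formula is undefined. The scaling matrices for the two cases are, respectively,
\[
\br_n:=\diag\bigl((\log n)^{-1/2},(\log n)^{-1/2},n^{-1/2},n^{-1/2},n^{-1}\bigr),\qquad
\br_n:=\diag\bigl(n^{-1/2},n^{-1/2},\ee^{bn/2}\bigr).
\]

\begin{Thm}\label{Thm_est}
If $\theta\in\Theta_0\cup\Theta_-$, then $\widetilde\vartheta_n\to\vartheta$ almost surely, and $\br_n^{-1}(\widetilde\vartheta_n-\vartheta)$ is tight.
\end{Thm}

\noindent{\bf Proof.}
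We have $\widetilde\lambda_n-\lambda=\sum D_k/\sum R_{k-1}$. If $b=0$, the numerator is $R_n-R_1$. If $b<0$, it is $O(\lambda^{n/2})$ in every $L^\nu$, by \eqref{mom} and \eqref{coord}. Lemma \ref{Lem_growth} gives the claims for $\widetilde b_n$. It also shows that $\sum(\widetilde U_k-U_k)^2\leq(\widetilde\lambda_n-\lambda)^2\sum N_k^2$ is tight and almost surely $O(n^\eta)$ for every $\eta>0$. By the Cauchy--Schwarz inequality we may thus replace $\widetilde U_k$ by $U_k$ in $\widetilde\gamma_j$.

By Proposition \ref{Pro_MA},
\[
\EE(U_kU_{k+j}\mid\cF_{k-2})=\gamma_j+O\bigl((1+Y_{k-2})^{-1/2}\bigr).
\]
The sum of the error terms is almost surely $o(n)$. It is also $O_\PP(\sqrt n)$, since $\EE Y_k^{-1/2}\leq Ck^{-1/2}$ in the critical case. The centred products split into three martingale difference sequences with bounded moments. This proves the claims for $\widetilde\gamma_j$, and hence for $\widetilde\beta_n$, $\widetilde\kappa_n$ and $\widetilde\sigma_n$. Those for $\widetilde a_n$ follow from Lemma \ref{Lem_growth}(iii).

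Finally let $b=0$. Write $y:=Y_{k-2}$, $\overline R:=R_k+R_{k-1}+2\beta y$ and $\Gamma:=2+\frac23\kappa$. Then
\[
\frac{D_k^3}{R_kR_{k-1}}=\frac{D_k^3}{\beta^2y^2}\Bigl(1+\frac{\overline R}{\beta y}\Bigr)+O_\prec(k^{-3/2}).
\]
Given $\cF_{k-2}$, the mean of $D_k$ is $-\beta a$. By \eqref{cov}, $\Var D_k=\Gamma y+O(1)$ and $\Cov(D_k,\overline R)=\kappa y+O(1)$. In Proposition \ref{Pro_cum} we have $\cC(c)=1$ and, by symmetry, $\int\Phi G=\Gamma/4$. Hence the conditional moments are
\[
\EE D_k^3=-y\bigl(\tfrac32\beta\sigma^2\Gamma+3\varrho\sigma+3\beta a\Gamma\bigr)+O(1),\qquad
\EE(D_k^3\overline R)=3\Gamma\kappa y^2+O(y).
\]
So for $y\geq1$ the main term has conditional variance $O(1/y)$ and conditional mean
\[
-\frac3{\beta^2y}\bigl(\varrho\sigma+\beta\Gamma(a-\sigma^2/2)\bigr)+O(y^{-2}).
\]
Sum over even and odd $k$ separately. By Lemma \ref{Lem_growth}(iii), the two martingales are almost surely $o(\log n)$ and are $O_\PP(\sqrt{\log n})$. The same lemma evaluates the sum of the means, and the claims for $\widetilde\varrho_n$ follow.
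\proofend

The next theorem shows that nothing else can be estimated.

\begin{Thm}\label{Thm_dich}
Let $\theta,\theta'\in\Theta_0\cup\Theta_-$. If they have the same estimable part, then $\PP_\theta$ and $\PP_{\theta'}$ are equivalent. Otherwise they are mutually singular. Consequently, every consistently estimable function of $\theta$ is a function of $\vartheta$.
\end{Thm}

\noindent{\bf Proof.}
Singularity follows from Theorem \ref{Thm_est}, in which $\widetilde b_n$ is the same statistic in both cases.

For equivalence, we define a second law $\QQ$ for the chain $(R_k,\zeta_k)_{k\geq1}$. Let $R_1\sim N(0,1)$ and $\zeta_1\sim N(0,\Omega_{22})$ be independent. Put $R_k=\lambda R_{k-1}+N_k(\omega_k'+\zeta_{k-1})$ and $\zeta_k=\omega_k''$. If $b<0$, let the conditional density of $\omega_k$ be $\varphi_\Omega$. If $b=0$, let it be proportional to $\varphi_\Omega(1+\frac12\vare_kP(\zeta_{k-1},\cdot))^2$.

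The $\QQ$-law of $R=(R_k)$ depends only on $\vartheta$. For $b=0$ this follows from Lemma \ref{Lem_step}. For $b<0$, the sequence $(U_k)$ is Gaussian, independent of $R_1$, and has the autocovariances \eqref{gamma}.

Put $Y_k:=(\lambda R_k+N_{k+1}\zeta_k-\alpha)/h$ and
\[
E:=\{\iota R_k\geq\chi_k\text{ for all large }k\},\qquad E':=\{Y_k>0\text{ for all }k\}.
\]
The true law of the chain is carried by $E\cap E'$. Under both laws the moments of $\zeta_k$ are bounded, so $\zeta_k\prec1$. By \eqref{step}, on $E$ the squared Hellinger distances between the two transition densities are $O_\prec(\vare_k^3)$ if $b=0$, and $O_\prec(\vare_k^2)$ if $b<0$. In both cases they are summable. Proposition \ref{Pro_dens} and Lemma \ref{Lem_Hell}(i), applied in both directions, show that the true law is equivalent to $\QQ(\cdot\cap E\cap E')$.

On $E$ we have $Y_k>0$ for all large $k$, $\QQ$-almost surely. So for almost every $R\in E$ there is a $K$ with $\QQ(Y_k>0\text{ for }k>K\mid R)>0$. Given $R$ and $(\zeta_k)_{k>K}$, the vector $(\zeta_1,\dots,\zeta_K)$ has an almost everywhere positive density, by the Markov property. Hence $\QQ(E'\mid R)>0$ almost surely on $E$. Thus $\PP_\theta$ is equivalent to the restriction to $E$ of the $\QQ$-law of $R$, and this measure depends only on $\vartheta$.

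The last assertion holds because equivalent measures have the same limits in probability.
\proofend

\begin{Rem}
The supercritical part of Theorem \ref{Thm_dich} is in the spirit of Lockhart \cite{Loc}, and the count of three parameters agrees with that of Meester and Trapman \cite{MT} for their epidemic model. The critical part contrasts with \cite[Theorem 6.2]{BP}, where the MLE of $\alpha$ is asymptotically normal. For any fixed sampling step, however small, $\alpha$ has no consistent estimator, even if all the other parameters are known.
\end{Rem}

\section{Asymptotic behaviour of the likelihood: critical case}\label{Crit}

In this section $\theta\in\Theta_0$. We need a law of large numbers, and the dependence of $T$ on $a$ and $\varrho$.

\begin{Lem}\label{Lem_LLN}
If $\Psi$ is a regular series and $p\leq2$, then $\sum_{k\leq n}\vare_k^p\Psi_k(\hxi_k)\big/\sum_{k\leq n}\vare_k^p\to\EE^\circ\Psi$ almost surely.
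\end{Lem}

\noindent{\bf Proof.}
First let $M_k$ be a fixed monomial in $U_{k-d},\dots,U_k$. By Proposition \ref{Pro_MA}, its conditional mean given $\cF_{k-d-2}$ tends to its Gaussian mean, and its conditional variance is bounded. The weights $w_k:=\vare_{k-d-1}^p$ are $\cF_{k-d-2}$-measurable. By Lemma \ref{Lem_growth}, $w_k\sim\vare_k^p$, $\sum w_k=\infty$ and $w_k/\sum_{j\leq k}w_j\prec1/k$. Martingale convergence in each residue class modulo $d+2$, and Kronecker's lemma, prove the claim for $M_k$ with the weights $w_k$. The same result for $M_k^2$ allows us to replace $w_k$ by $\vare_k^p$.

A regular series is a series of such monomials, of bounded degree and with coefficients $O(q^d)$. Since $\vare_{k+1}/\vare_k\to1$, the weighted average of $|M_k|$ is almost surely $O((1+\eta)^d)$, uniformly in $n$, for each $\eta>0$. Indeed, $|M_k|$ is bounded by $1$ plus a sum of even powers of single variables $U_{k-i}$, $i\leq d$. Dominated convergence completes the proof.
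\proofend

\begin{Lem}\label{Lem_T}
For $b=0$ we have
\[
T=-\frac{\beta a+\iota\gamma_1/2}{s(1-\tau)}\,\xi_0+T^*+\varrho\,T^\varrho ,
\]
where $T^*$ and $T^\varrho$ consist of Hermite monomials of degree $3$ and depend only on $(\beta,\sigma)$. Moreover,
\[
\EE^\circ\bigl((T^\varrho)^2\bigr)=\frac{\sigma^2(7+4\tau+\tau^2)}{4\beta^2s^6(1+\tau)^2(1-\tau^3)} .
\]
\end{Lem}

\noindent{\bf Proof.}
For a polynomial $\Psi$ in finitely many $U_j$, put $\cL(\Psi):=\sum_j\EE^\circ(P_j\Psi)$. This functional is shift invariant. On Wick products of at most three $U_j$, the sum has a bounded number of non-zero terms. So $\cL$ extends to Wick products of at most three $\xi_j$. By \eqref{T}, $\EE^\circ(T\Psi)=\cL(\Psi)$ if $\Psi$ is such a product in $\xi_0,\xi_{-1},\dots$ which contains $\xi_0$. Thus $\cL$ determines $T$.

To compute $\cL$, use \eqref{block} with $z=0$, fixed $\ell$ and $\vare\to0$. Then $Y_0=y$ with $|\beta|y=\vare^{-2}+O(1)$. Since the moments of the $U_j$ are bounded, $\EE\Psi=\EE^\circ\Psi+\vare\cL(\Psi)+o(\vare)$ for polynomials $\Psi$ in $U_3,\dots,U_\ell$. So $Z:=\sum c_jU_j$ has mean $\vare\cL(Z)+o(\vare)$ and third cumulant $\vare\cL(\wick{Z^3})+o(\vare)$. On the other hand, in every $L^\nu$,
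\[
U_j=\vare D_j-\tfrac\iota2\vare^3D_j(R_{j-1}+\beta y)+O(\vare^2).
\]
By \eqref{cov}, $\Cov(D_j,R_{j-1})=|\beta|\gamma_1y+O(1)$. Hence $\cL(U_j)=-\beta a-\iota\gamma_1/2$, which gives the coefficient of $\xi_0$. At order $\vare$, the second term of the expansion enters the third cumulant only through the leading terms of $\Cov(D_i,D_j)$ and $\Cov(D_i,R_j)$. By \eqref{cov} these depend only on $\kappa$. So Proposition \ref{Pro_cum} gives
\[
\cL(\wick{Z^3})=\cL^*(c)-\frac{3\varrho\sigma}{|\beta|}\,\cC(c),
\]
where $\cL^*$ depends only on $(\beta,\sigma)$. Polarization gives the stated form of $T$.

Put $u_j:=s^{-1}\sum_{i\geq0}\tau^i\xi_{j+i}$. Then $\EE^\circ(u_jU_k)=1_{\{j=k\}}$ and $\EE^\circ(u_ju_k)=w\tau^{|j-k|}$, where $w:=s^{-2}(1-\tau^2)^{-1}$. The variables $C_j:=\frac12\wick{(u_j+u_{j+1})(u_{j+1}-u_j)^2}$ satisfy $\sum_j\EE^\circ(C_j\wick{Z^3})=6\,\cC(c)$. Therefore
\[
T^\varrho=-\frac\sigma{2|\beta|}\sum_j(\Pi_0-\Pi_{-1})C_j,\qquad
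\EE^\circ\bigl((T^\varrho)^2\bigr)=\frac{\sigma^2}{4\beta^2}\sum_{j\in\ZZ}\EE^\circ(C_0C_j),
\]
the second identity by stationarity. Since $u_0+u_1$ and $u_1-u_0$ are independent, $\EE^\circ(C_0^2)=4w^3(1+\tau)(1-\tau)^2$. The sequence $(u_j)$ is Markov, and for $i\in\{j,j+1\}$ we have $\EE^\circ(C_j\mid u_i)=\frac12(1+\tau)(1-\tau)^2\wick{u_i^3}$. Hence
\[
\EE^\circ(C_0C_j)=\tfrac32w^3(1+\tau)^2(1-\tau)^4\tau^{3(j-1)},\qquad j\geq1 .
\]
Summing the geometric series gives the formula.
\proofend

With $\nabla$ the gradient in $(\beta,\sigma)$, and $s,\tau$ given by \eqref{stau}, put
\begin{equation}\label{I}
\Lambda:=(\xi_0^2-1)\nabla\log s-\xi_0\sum_{i\geq1}\tau^{i-1}\xi_{-i}\,\nabla\tau,\qquad
\bI:=2\,\nabla\log s\,(\nabla\log s)^\top+\frac{\nabla\tau\,(\nabla\tau)^\top}{1-\tau^2}.
\end{equation}
Then $\bI=\EE^\circ(\Lambda\Lambda^\top)$, and $\bI$ is positive definite by Proposition \ref{Pro_MA}(iii). Put also
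\[
J_a:=\frac1{\sigma^2(a-\sigma^2/2)},\qquad
J_\varrho:=\frac{\sigma^2(1-\tau)^5(7+4\tau+\tau^2)}{4\kappa^3(1+\tau)^2(1+\tau+\tau^2)(a-\sigma^2/2)} .
\]

\begin{Thm}\label{Thm_crit}
Let $\theta\in\Theta_0$. There are $\cG_n$-measurable vectors $\Delta_n$, depending on $\theta$ only through $\vartheta$, with the following property. If $\theta_n\to\theta$ and $\vartheta_n=\vartheta+\br_nt_n$ with $(t_n)$ bounded, then
\begin{equation}\label{LAQ}
\log\frac{\dd\PP_{\theta_n}^n}{\dd\PP_\theta^n}=t_n^\top\Delta_n-\frac12t_n^\top\bJ_nt_n+o_{\PP_\theta}(1),
\end{equation}
where $\bJ_n:=\diag\bigl(J_a,J_\varrho,\bI,(|\beta|\sigma^2n^2)^{-1}\sum_{k\leq n}|R_k|\bigr)$. Further,
\[
(\Delta_n,\bJ_n)\distr\left(\begin{bmatrix}Z\\ \sigma^{-2}(a-\cY_1)\end{bmatrix},\
\diag\Bigl(J_a,J_\varrho,\bI,\ \sigma^{-2}\!\int_0^1\cY_t\,\dd t\Bigr)\right),
\]
where $Z\sim N_4(0,\diag(J_a,J_\varrho,\bI))$ is independent of $\cY$. The sequences $\PP_{\theta_n}^n$ and $\PP_\theta^n$ are mutually contiguous.
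\end{Thm}

\noindent{\bf Proof.}
Put $T^a:=-\beta\xi_0/(s(1-\tau))$ and
\[
\Xi_k(x):=\Bigl(\vare_kT_k^a(x),\ \vare_kT_k^\varrho(x),\ \Lambda_k(x),\ -\frac{\iota N_kx}{s(1-\tau)}\Bigr),\qquad
\Delta_n:=\br_n\sum_{k=2}^n\Bigl(\Xi_k(\hxi_k)-\int\Xi_kg_k\Bigr).
\]
For $k\leq n$, the coefficients of the polynomial $\br_n\Xi_k$ are $O_\prec(k^{-1/2})$. Choose $K_n$ as in Corollary \ref{Cor_TV}, growing so slowly that the terms with $k\leq K_n$ are negligible in all sums below. Convergence in probability and in law are the same under $\QQ_n$ and $\PP_\theta^n$, and it suffices to expand $\log(\dd\QQ_n'/\dd\QQ_n)$.

\emph{The expansion.} The residual at $\theta_n$ is $(s\hxi_k+d_k)/s_n$, where
\begin{equation}\label{dk}
d_k:=\sum_{i=1}^{k-2}(\tau_n^i-\tau^i)U_{k-i}-(\lambda_n-\lambda)\sum_{i=0}^{k-2}\tau_n^i\,\vare_{k-i}R_{k-i-1}
\end{equation}
is $\cG_{k-1}$-measurable. We have $|s_n-s|+|\tau_n-\tau|=O(n^{-1/2})$. For large $k$ we have $\vare_kR_{k-1}=\iota N_k$ and
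\begin{equation}\label{dN}
N_{k+1}-N_k=\tfrac\iota2U_k+O_\prec(k^{-1/2}).
\end{equation}
Hence, for $k\leq n$,
\[
d_k=(\tau_n-\tau)s\sum_{i\geq1}\tau^{i-1}\hxi_{k-i}+\frac{\iota b_nN_k}{1-\tau}+O_\prec(k^{-1})=O_\prec(k^{-1/2}).
\]
By Lemma \ref{Lem_T} and smoothness in $\theta$, the series $T$ at $\theta_n$ equals $T+(a_n-a)T^a+(\varrho_n-\varrho)T^\varrho$ plus $n^{-1/2}$ times a uniformly regular series.

Let $g_k'$ be the conditional density of $\hxi_k$ under $\QQ_n'$. Use \eqref{rootg} at $\theta$ and at $\theta_n$, and apply Taylor's formula. The shift, the dilation, the changes in the recent residuals, and $\vare_k$ are all $O_\prec(k^{-1/2})$. So all terms of second order are $O_\prec(k^{-1})$, and
\[
\bigl\|\sqrt{g_k'}-\sqrt{g_k}-\tfrac12\sqrt\varphi\;t_n^\top\br_n\Xi_k\bigr\|_2\prec k^{-1}.
\]
Put $\mu_{nk}:=t_n^\top\br_n(\Xi_k-\int\Xi_kg_k)$. Since $\int\Xi_k\varphi=0$, we get
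\[
\bigl\|\sqrt{g_k'}-\sqrt{g_k}\,(1+\tfrac12\mu_{nk})\bigr\|_2^2\prec k^{-2},\qquad\int\mu_{nk}^4g_k\prec k^{-2},
\]
\[
\int\mu_{nk}^2g_k=\int(t_n^\top\br_n\Xi_k)^2\varphi+O_\prec(k^{-3/2}).
\]

We evaluate $\br_n\sum_k\int\Xi_k\Xi_k^\top\varphi\;\br_n$ by Lemmas \ref{Lem_LLN}, \ref{Lem_T} and \ref{Lem_growth}, together with \eqref{stau}. The diagonal blocks are those of $\bJ_n$, up to $o_\PP(1)$. The entry for $(a,b)$ is $O((\log n)^{-1/2})$. The other blocks tend to zero, because Hermite monomials of different degrees are orthogonal and the total weights are tight by the Cauchy--Schwarz inequality. Lemma \ref{Lem_Hell}(ii) now gives \eqref{LAQ}. By the martingale central limit theorem under $\QQ_n$, the first four coordinates of $\Delta_n$ converge in law to $Z$.

\emph{The last coordinate.} Since $R_n-R_1=s\sum_{k=2}^nN_k(\hxi_k-\tau\hxi_{k-1})$, summation by parts gives
\[
R_n-R_1=s(1-\tau)\sum_{k=2}^nN_k\hxi_k-s\tau\sum_{k=2}^n(N_{k+1}-N_k)\hxi_k+s\tau N_{n+1}\hxi_n .
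\]
By \eqref{dN}, Lemma \ref{Lem_LLN} and $\EE^\circ(U_0\xi_0)=s$,
\[
\frac{s(1-\tau)}n\sum_{k=2}^nN_k\hxi_k=\frac{R_n}n-\frac{\iota\gamma_1}2+o(1).
\]
Also $N_k\int xg_k=\int xT_k\varphi+O_\prec(k^{-1/2})$. By Lemmas \ref{Lem_LLN} and \ref{Lem_T},
\[
\frac{s(1-\tau)}n\sum_{k=2}^nN_k\int xg_k\to-\beta a-\frac{\iota\gamma_1}2 .
\]
By \eqref{stau}, the last coordinate of $\Delta_n$ is therefore $\sigma^{-2}(a+R_n/(\beta n))+o(1)$. Lemma \ref{Lem_growth}(iv) gives its limit, jointly with that of $\bJ_n$.

\emph{Independence.} Take $t_n=(u,0)$ with $u\in\RR^4$. The likelihood ratio then has a log-normal limit with mean one, so the alternatives are contiguous. By Lemma \ref{Lem_growth}(iv), $\Upsilon_n:=(R_n/n,\ n^{-2}\sum|R_k|)$ has the same limit law under $\PP_{\theta_n}$ as under $\PP_\theta$. By Le Cam's third lemma, every joint subsequential limit $(Z,\Upsilon)$ satisfies
\[
\EE\bigl(f(\Upsilon)\ee^{u^\top Z}\bigr)=\EE f(\Upsilon)\;\EE\,\ee^{u^\top Z}
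\]
for all $u$ and all bounded continuous $f$. Thus $Z$ and $\Upsilon$ are independent.

Finally, by Girsanov's theorem, $\exp\{\sigma^{-2}(v(a-\cY_1)-\frac12v^2\int_0^1\cY_t\,\dd t)\}$ is the density of the law of the square-root diffusion with mean reversion $v$ with respect to that of $\cY$. So every limit of the likelihood ratios is positive and has mean one. This proves contiguity.
\proofend

Let $\widehat\vartheta_n$ be the one-step estimator of Lemma \ref{Lem_LeCam}, built from $\widetilde\vartheta_n$ and from the exact likelihood, in which $\alpha$ and $y_0$ are given arbitrary fixed values.

\begin{Cor}\label{Cor_crit}
For every $\theta\in\Theta_0$,
\[
\begin{bmatrix}\sqrt{\log n}\,(\widehat a_n-a)\\ \sqrt{\log n}\,(\widehat\varrho_n-\varrho)\\ \sqrt n\,(\widehat\beta_n-\beta)\\ \sqrt n\,(\widehat\sigma_n-\sigma)\end{bmatrix}
\distr N_4\bigl(0,\diag(J_a,J_\varrho,\bI)^{-1}\bigr),\qquad
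n\widehat b_n\distr\frac{a-\cY_1}{\int_0^1\cY_t\,\dd t},
\]
jointly, and the two limits are independent.
\end{Cor}

\noindent{\bf Proof.}
If the chosen values of $\alpha$ and $y_0$ are the true ones, Lemma \ref{Lem_LeCam} gives $\br_n^{-1}(\widehat\vartheta_n-\vartheta)=\bJ_n^{-1}\Delta_n+o_\PP(1)$. By Theorem \ref{Thm_dich}, this relation holds under every $\theta$ with the same $\vartheta$. Now apply Theorem \ref{Thm_crit} at $\theta$.
\proofend

\begin{Rem}
(i) The limit law of $(\widehat a_n,\widehat b_n)$ is exactly that of the continuous time MLE in \cite[Theorem 6.2]{BP}, although $Y$, $\sigma$ and $\varrho$ are now unknown.

(ii) The submodel $b=0$ is locally asymptotically normal. So the estimator of $(a,\varrho,\beta,\sigma)$ attains the convolution bound, and the local asymptotic minimax bound for bounded symmetric bowl-shaped losses, see \cite{LY}. By Le Cam's third lemma it has the same normal limit when $b=b_n=O(1/n)$, which includes ergodic models with slow mean reversion. For $b$, contiguity shows that the rate $n$ is optimal. As in \cite{BenP}, the limit experiment for $b$ is not mixed normal, and we make no further efficiency claim for $\widehat b_n$.

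(iii) The proof shows that the product of the conditional densities $g_k$ of the returns satisfies \eqref{LAQ} too. It can replace the exact likelihood in the construction of $\widehat\vartheta_n$, so no nonlinear filter has to be computed.
\end{Rem}

\section{Asymptotic behaviour of the likelihood: supercritical case}\label{Super}

Now let $\theta\in\Theta_-$, with any $a>0$. Define $\Lambda$ and $\bI$ by \eqref{I}, where $s,\tau$ are determined by \eqref{gamma} and $\nabla$ is the gradient in $(\beta,\kappa)$. Recall that $V=\lim\ee^{bt}Y_t$, and put
\[
\sigma_*^2:=\frac{s^2(\sqrt\lambda-\tau)^2}{\lambda^2|\beta|},\qquad
\bJ:=\diag\Bigl(\bI,\ \frac V{|b|\sigma_*^2}\Bigr).
\]

\begin{Thm}\label{Thm_super}
Let $\theta\in\Theta_-$. There are $\cG_n$-measurable $\Delta_n$ and $\bJ_n$, depending on $\theta$ only through $\vartheta=(\beta,\kappa,b)$, such that \eqref{LAQ} holds whenever $\theta_n\to\theta$ and $\vartheta_n=\vartheta+\br_nt_n$ with $(t_n)$ bounded. Further, $\bJ_n\to\bJ$ almost surely and
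\[
(\Delta_n,\bJ_n)\distr(\bJ^{1/2}Z,\bJ),
\]
where $Z$ is a three-dimensional standard normal vector independent of $V$. Thus the model is locally asymptotically mixed normal in $\vartheta$.
\end{Thm}

\noindent{\bf Proof.}
Use Corollary \ref{Cor_TV} with $\varphi$ and with slowly growing $K_n\leq\sqrt n$. Under $\QQ_n$, the residuals $\hxi_k$, $k>K_n$, are independent $N(0,1)$ and independent of $\cG_{K_n}$. With $d_k$ as in \eqref{dk},
\[
\log\frac{\dd\QQ_n'}{\dd\QQ_n}=\sum_{K_n<k\leq n}\Bigl(\log\frac s{s_n}+\frac{\hxi_k^2}2-\frac{(s\hxi_k+d_k)^2}{2s_n^2}\Bigr).
\]
By Lemma \ref{Lem_growth}(ii), $N_k^2\sim|h|V\lambda^{k-2}$. Put $c_*:=\lambda/(s(1-\tau\lambda^{-1/2}))$. Then
\[
\frac{d_k}s=(\tau_n-\tau)\sum_{i\geq1}\tau^{i-1}\hxi_{k-i}+\iota c_*(b_n-b)N_k+\delta_{nk},
\]
where $\delta_{nk}$ is $\cG_{k-1}$-measurable and $\sum_{K_n<k\leq n}\delta_{nk}^2\to0$. By Lenglart's inequality, $\sum\delta_{nk}\hxi_k\to0$ in probability. The sum of the products of the first two terms is $O_\PP(n^{-1/2})$, since the second term is $O(\lambda^{(k-n)/2})$. Expanding in $s_n-s$, we obtain \eqref{LAQ} with
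\[
\Delta_n:=\br_n\sum_{k=2}^n\bigl(\Lambda_k(\hxi_k),\ -\iota c_*N_k\hxi_k\bigr),\qquad
\bJ_n:=\diag\Bigl(\bI,\ c_*^2\lambda^{-n}\sum_{k=2}^nN_k^2\Bigr).
\]
Since $|h|=|\beta|(\lambda-1)/|b|$, the last entry of $\bJ_n$ tends to $c_*^2|\beta|V/(\lambda|b|)=V/(|b|\sigma_*^2)$.

Up to $o_\PP(1)$, the variable $V$ is $\cG_{K_n}$-measurable, and the first two coordinates of $\Delta_n$ are functions of the $\hxi_k$ with $K_n<k\leq n-\sqrt n$. These coordinates are asymptotically $N(0,\bI)$ by the martingale central limit theorem. Up to $o_\PP(1)$, the last coordinate is $-\iota c_*\lambda^{-1}\sqrt{|h|V}\sum_{n-\sqrt n<k\leq n}\lambda^{(k-n)/2}\hxi_k$. The three groups of variables are independent under $\QQ_n$, which gives the joint limit.
\proofend

To define the one-step estimator, choose the remaining coordinates of $\theta$ as continuous functions of $\vartheta$. One choice is $a=y_0=1$, $\alpha=0$ and $\beta^2\sigma^2=\kappa+b^2/2$. It gives $|\varrho|<1$ because $\kappa>-b^2/4$. In $\br_n$, replace $\ee^{bn/2}$ by the power of $2$ nearest to $\ee^{\widetilde b_nn/2}$. With probability tending to one, this is one of two deterministic numbers comparable to $\ee^{bn/2}$, so Lemma \ref{Lem_LeCam} still applies. The proof of Corollary \ref{Cor_crit} then gives the following result.

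\begin{Cor}
For every $\theta\in\Theta_-$,
\[
\bigl(\sqrt n\,(\widehat\beta_n-\beta),\ \sqrt n\,(\widehat\kappa_n-\kappa),\ \ee^{-bn/2}(\widehat b_n-b)\bigr)^\top\distr\bJ^{-1/2}Z .
\]
This is the optimal law in the convolution theorem for mixed normal families \textup{\cite{Jeg}}.
\end{Cor}

\begin{Rem}
In \cite[Theorem 7.1]{BP} the MLE of $b$ has the same limit law, with $\sigma$ in place of $\sigma_*$. Unlike in the critical case, sampling always causes a loss:
\[
\sigma_*\geq\sigma\,\frac{\sinh(b/2)}{b/2}>\sigma .
\]
Indeed, in the Gaussian model $\sum_{j\geq1}\lambda^{-(j-1)/2}U_j$ equals both
\[
\omega_0''+\sum_{j\geq1}\lambda^{-j/2}(\sqrt\lambda\,\omega_j'+\omega_j'')\qquad\text{and}\qquad
-s\tau\xi_0+s(\sqrt\lambda-\tau)\sum_{j\geq1}\lambda^{-j/2}\xi_j .
\]
Comparing conditional variances given $(\xi_i)_{i\leq0}$, we get $s^2(\sqrt\lambda-\tau)^2\geq|h|\Sigma_{11}=|\beta|\sigma^2\lambda m^2$. It remains to note that $m/\sqrt\lambda=\sinh(b/2)/(b/2)$.
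\end{Rem}

\appendix
\vspace*{5mm}
\noindent{\bf\Large Appendix}

\section{Likelihood ratios and Edgeworth expansions}

The three lemmas below are versions of known results. We include proofs of the forms that we use. Part (i) of the first goes back to Kabanov, Liptser and Shiryaev, see \cite[Chapter IV]{JS}, and part (ii) to Le Cam and Swensen \cite{Swe}.

\begin{Lem}\label{Lem_Hell}
Let $\PP$ and $\PP'$ be laws of a random sequence, with conditional densities $p_k$ and $p_k'$ for the $k$-th term given the earlier ones.

\textup{(i)} Let $E$ be the event that $\sum H^2(p_k,p_k')<\infty$ and that every $p_k'$ is positive at the observed value. Then $\PP(\cdot\cap E)\ll\PP'$.

\textup{(ii)} Let the sequence have length $n$, and let all objects depend on $n$. Let $\mu_k$ be functions of the first $k$ terms with $\int\mu_kp_k=0$. Suppose that $v_n:=\sum\int\mu_k^2p_k$ is tight and that
\[
\sum\int\mu_k^4p_k+\sum\bigl\|\sqrt{p_k'}-\sqrt{p_k}\,(1+\tfrac12\mu_k)\bigr\|_2^2=o_\PP(1).
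\]
Then $\sum\log(p_k'/p_k)=\sum\mu_k-\frac12v_n+o_\PP(1)$. If all $\mu_k$ vanish, then $\|\PP-\PP'\|\to0$.
\end{Lem}

\noindent{\bf Proof.}
Put $x_k:=\sqrt{p_k'/p_k}-1$ and $H_k:=H(p_k,p_k')$. Under $\PP$, the conditional mean of $x_k$ is $-H_k^2/2$, and its conditional second moment is at most $H_k^2$. So $\sum x_k$ and $\sum x_k^2$ converge almost surely on $E$, and $\prod(1+x_k)^2$ is positive there. This product is the density of the absolutely continuous part of $\PP'$, which proves (i).

In (ii) we have $\sum H_k^2=v_n/4+o_\PP(1)$. Lenglart's inequality gives
\[
\sum x_k=\tfrac12\sum\mu_k-\tfrac18v_n+o_\PP(1),\qquad\sum x_k^2=\tfrac14v_n+o_\PP(1),\qquad\max|x_k|=o_\PP(1).
\]
Now expand $2\sum\log(1+x_k)$. A likelihood ratio which tends to $1$ in probability gives convergence in total variation.
\proofend

The next lemma is a uniform version of the Edgeworth expansion in total variation, see Bhattacharya and Rao \cite[Section 19]{BR}, stated for square roots.

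\begin{Lem}\label{Lem_Edge}
Consider a family of densities on $\RR^2$ whose moments of each order are uniformly bounded, and which are uniformly bounded below on a fixed square. For a member $f$ with covariance $\Sigma$, let $f_M$ be the density of $M^{-1/2}$ times the centred sum of $M$ independent vectors with density $f$. Let $E_1$ be the first Edgeworth polynomial of $f$. Then, uniformly over the family,
\[
\bigl\|\sqrt{f_M}-\sqrt{\varphi_\Sigma}\,(1+\tfrac12M^{-1/2}E_1)\bigr\|_2\leq CM^{-3/4}.
\]
\end{Lem}

\noindent{\bf Proof.}
Write $f=cf_0+(1-c)f_1$, where $f_0$ is a fixed smooth compactly supported density and $f_1$ is a density. Remove from $f^{*M}$ the part $(1-c)^Mf_1^{*M}$, whose mass is exponentially small. The Fourier transform of the rest is
\[
c\widehat f_0\sum_{j<M}\widehat f^{\,j}\bigl((1-c)\widehat f_1\bigr)^{M-1-j}.
\]
For $|u|\geq\eta>0$ we have $|\widehat f(u)|\leq1-c+c|\widehat f_0(u)|\leq q<1$. In this region the displayed function and its derivatives of order at most $2$ are therefore $O(q^M(1+|u|)^{-2})$, with a new $q$.

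For $|u|\leq\eta$ with $\eta$ small, expand $M\log\widehat f(u)$ to fourth order and put $v=\sqrt Mu$. After centring, the difference from the Fourier transform of the Edgeworth approximation with two correction terms is $O(M^{-3/2}\ee^{-c|v|^2})$, as are its derivatives in $v$ of order at most $2$. In two dimensions, $\|g\|_1\leq C\sum_{|j|\leq2}\|\partial^j\widehat g\|_2$. Hence
\[
\bigl\|f_M-\varphi_\Sigma(1+M^{-1/2}E_1+M^{-1}E_2)\bigr\|_1\leq CM^{-3/2}.
\]
Put $G:=\sqrt{\varphi_\Sigma}\,\bigl(1+\frac12M^{-1/2}E_1+M^{-1}(\frac12E_2-\frac18E_1^2)\bigr)$. Then
\[
\bigl\|\sqrt{f_M}-|G|\bigr\|_2^2\leq\|f_M-G^2\|_1\leq CM^{-3/2},\qquad\bigl\||G|-G\bigr\|_2\leq C/M,
\]
and the claim follows.
\proofend

The last lemma is Le Cam's construction of centring estimators, see \cite[Chapter 6]{LY}.

\begin{Lem}\label{Lem_LeCam}
Suppose that \eqref{LAQ} holds at $\vartheta\in\RR^d$ for all bounded $(t_n)$, that $(\Delta_n,\bJ_n)$ converges in law with an almost surely positive definite limit matrix, and that $\br_n^{-1}(\widetilde\vartheta_n-\vartheta)$ is tight. Let $\vartheta_n^*$ be a point of $\br_n\ZZ^d$ nearest to $\widetilde\vartheta_n$. Interpolate the log-likelihood by a quadratic polynomial at the points $\vartheta_n^*+\br_nj$, where $j$ has non-negative integer coordinates with sum at most $2$. Let $\widehat\vartheta_n$ be the maximizer of this polynomial when it exists and is unique, and $\widetilde\vartheta_n$ otherwise. Then
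\[
\br_n^{-1}(\widehat\vartheta_n-\vartheta)=\bJ_n^{-1}\Delta_n+o_\PP(1).
\]
\end{Lem}

\noindent{\bf Proof.}
Use the variable $t=\br_n^{-1}(\,\cdot-\vartheta)$. Outside an event of arbitrarily small probability, the interpolation points lie in a deterministic bounded set with a bounded number of elements. The expansion \eqref{LAQ} holds simultaneously on this set. So, up to an additive constant, the coefficients of the interpolating polynomial differ by $o_\PP(1)$ from those of $t^\top\Delta_n-\frac12t^\top\bJ_nt$.
\proofend

\begin{thebibliography}{99}\small

\bibitem{ALYZ} G. Anne, Y. Lu, X. Yu and X. Zhou (2026). Near-unit-root theory for affine processes. arXiv:2605.27859.

\bibitem{BDLP} M. Barczy, L. D\"oring, Z. Li and G. Pap (2013). On parameter estimation for critical affine processes. \textit{Electron. J. Stat.} \textbf{7}. arXiv:1210.1866.

\bibitem{BP} M. Barczy and G. Pap (2016). Asymptotic properties of maximum likelihood estimators for Heston models based on continuous time observations. \textit{Statistics} \textbf{50}. arXiv:1310.4783.

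\bibitem{BPS} M. Barczy, G. Pap and T. T. Szab\'o. Parameter estimation for the subcritical Heston model based on discrete time observations. arXiv:1403.0527.

\bibitem{BK} M. Ben Alaya and A. Kebaier (2013). Asymptotic behavior of the maximum likelihood estimator for ergodic and nonergodic square-root diffusions. \textit{Stoch. Anal. Appl.} \textbf{31}.

\bibitem{BenP} J. M. Benke and G. Pap. Local asymptotic quadraticity of statistical experiments connected with a Heston model. arXiv:1501.03664.

\bibitem{BR} R. N. Bhattacharya and R. Ranga Rao (1976). \textit{Normal Approximation and Asymptotic Expansions}. Wiley.

\bibitem{BRR} P. J. Bickel, Y. Ritov and T. Ryd\'en (1998). Asymptotic normality of the maximum-likelihood estimator for general hidden Markov models. \textit{Ann. Statist.} \textbf{26}.

\bibitem{BrK} M. Broadie and \"O. Kaya (2006). Exact simulation of stochastic volatility and other affine jump diffusion processes. \textit{Oper. Res.} \textbf{54}.

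\bibitem{DFS} D. Duffie, D. Filipovi\'c and W. Schachermayer (2003). Affine processes and applications in finance. \textit{Ann. Appl. Probab.} \textbf{13}.

\bibitem{GJL} V. Genon-Catalot, T. Jeantheau and C. Lar\'edo (2000). Stochastic volatility models as hidden Markov models and statistical applications. \textit{Bernoulli} \textbf{6}.

\bibitem{Hes} S. L. Heston (1993). A closed-form solution for options with stochastic volatility with applications to bond and currency options. \textit{Rev. Financ. Stud.} \textbf{6}.

\bibitem{HLY} Y. Huang, C. Li and Q. Yao (2026). Estimation and inference for latent Markov models by Fourier recursions. arXiv:2609.07392.

\bibitem{JS} J. Jacod and A. N. Shiryaev (2003). \textit{Limit Theorems for Stochastic Processes}, 2nd ed. Springer.

\bibitem{Jeg} P. Jeganathan (1982). On the asymptotic theory of estimation when the limit of the log-likelihood ratios is mixed normal. \textit{Sankhy\=a Ser. A} \textbf{44}.

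\bibitem{KP} A. Kvitkovi\v{c}ov\'a and V. M. Panaretos (2011). Asymptotic inference for partially observed branching processes. \textit{Adv. Appl. Probab.} \textbf{43}.

\bibitem{LY} L. Le Cam and G. L. Yang (2000). \textit{Asymptotics in Statistics: Some Basic Concepts}, 2nd ed. Springer.

\bibitem{Loc} R. Lockhart (1982). On the non-existence of consistent estimates in Galton--Watson processes. \textit{J. Appl. Probab.} \textbf{19}.

\bibitem{MT} R. Meester and P. Trapman (2006). Estimation in branching processes with restricted observations. \textit{Adv. Appl. Probab.} \textbf{38}.

\bibitem{Ove} L. Overbeck (1998). Estimation for continuous branching processes. \textit{Scand. J. Statist.} \textbf{25}.

\bibitem{PY} J. Pitman and M. Yor (1982). A decomposition of Bessel bridges. \textit{Z. Wahrsch. Verw. Gebiete} \textbf{59}.

\bibitem{RY} D. Revuz and M. Yor (1999). \textit{Continuous Martingales and Brownian Motion}, 3rd ed. Springer.

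\bibitem{Swe} A. R. Swensen (1985). The asymptotic distribution of the likelihood ratio for autoregressive time series with a regression trend. \textit{J. Multivariate Anal.} \textbf{16}.

\bibitem{WW} C. Z. Wei and J. Winnicki (1990). Estimation of the means in the branching process with immigration. \textit{Ann. Statist.} \textbf{18}.

\end{thebibliography}

\end{document}
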